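# Convergence and Limits of Adaptive Clustering in Multitask Diffusion LMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Richard and Sayed proposed that the nodes of a multitask network select their partners through combination weights that decay as the inverse square of the distance between estimates. These weights depend on the same data as the estimates they combine, and the rule has been supported by simulations only. We analyze the closed loop on arbitrary connected networks, without any decoupling approximation. At low noise, the normalized rule identifies every cluster and attains, at every node, the mean-square deviation of a diffusion LMS algorithm that is told the clusters. This holds for every initialization if the tasks are well separated, and for almost every initialization otherwise. At high noise a different law holds, for all tasks and initializations: each link between nodes with the same task lowers the total excess mean-square error by one step-size, to first order. Finally, we show that the usual zero initialization can lock distinct tasks together. Without normalization, the lock lasts for a time exponential in the filter length.

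## I. Introduction

Diffusion strategies allow a network to learn from streaming data through local exchanges. Their performance is well understood when all nodes estimate the same vector with fixed combination weights [2]. When nodes have different tasks, cooperation introduces a bias, and each node must discover which neighbors to trust.

Zhao and Sayed [3] addressed this problem by adapting the weights to the distances between iterates. Chen, Richard and Sayed [1] noted that this approach is sensitive to initialization and proposed a variant, later extended in [4]. Each node takes one look-ahead step and weights its neighbors by their inverse squared distance from the resulting point. The rule uses a single recursion and no threshold. However, the analysis in [1] concerns fixed weights, and does not say whether the rule finds the clusters or what error it reaches.

The main subsequent analyses separate the choice of weights from the cooperative recursion. The clustering guarantee of [5] uses an auxiliary recursion and a test whose threshold must be compatible with the distances between tasks; see also [6]. The scheme of [7] keeps a purely local filter at each node and is analyzed with static combiners. Wan and Vlaski [8] learn a task graph in a preliminary non-cooperative phase. Li, Abbas and Koutsoukos [9] showed that an adversary can exploit distance-based weights. To our knowledge, no convergence theorem is available for the rule of [1]. The obstacle is that its weights keep fluctuating as the step-size vanishes, and are correlated with the gradient noise.

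We establish the following results for this rule.

- **Low noise (Theorem 1).** The weights converge to uniform averaging within the true clusters, and every node attains the corresponding oracle performance. The convergence time exceeds the LMS time constant only by logarithmic factors.
- **High noise (Theorem 2).** The algorithm remains consistent, and we determine its exact first-order gain over non-cooperative LMS.
- **Initialization (Theorems 3 and 4).** Both the normalized and the unnormalized rule can fail from the initialization prescribed in [1].

The analysis rests on the observation that inverse-square weights make distant neighbors attract each other through a logarithmic potential. The iterates therefore resemble a Keller–Segel particle system, which collapses or stays dispersed according to the noise level [10], [11]. We borrow this picture and its second-moment computation, but no theorem about that system. We also use the Poisson equation method of stochastic approximation [12] and exponential drift bounds [13].

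**Notation.** The neighborhood $\mathcal N_k$ includes node $k$, and $\|v\|_R^2=v^\top Rv$. We often omit the time index and mark the next value of a quantity by a superscript $+$. The symbol $\mathbb E_n$ denotes expectation given the data before time $n$. Unless stated otherwise, the positive constants $c$, $C$ and those in $O(\cdot)$ may depend on the network, the data distributions, the tasks and the initial vectors, but not on $\mu$, $\sigma$ or $n$.

## II. Multitask problems and adaptive clustering

### A. Modeling assumptions and oracle solution

Consider a connected undirected network of $N\ge2$ nodes. Node $k$ estimates $w_k^\star\in\mathbb R^L$ from
$$d_k(n)=x_k^\top(n)\,w_k^\star+z_k(n).\tag{1}$$
Its estimate $w_k(n)$ has a deterministic initial value, and its error is $v_k(n)=w_k(n)-w_k^\star$. A link is *internal* if its ends have the same task, and *external* otherwise. The *clusters* are the connected components of the graph of internal links.

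**Assumption 1 (Independent data).** We have $L\ge2$. The regressors and noises are mutually independent over nodes and time, and identically distributed over time. The regressor $x_k$ has a density and $R_k=\mathbb E\{x_kx_k^\top\}>0$. The noise is $z_k=\sigma\zeta_k$, where $\zeta_k$ has a bounded symmetric density. Both $x_k$ and $\zeta_k$ are sub-Gaussian. ∎

We write $\sigma_{z,k}^2=\mathbb Ez_k^2$ and $\lambda_k=\lambda_{\min}(R_k)$. For a connected set $B$ of nodes, let
$$n_k^B=|\mathcal N_k\cap B|,\qquad n_B=\sum_{k\in B}n_k^B,\qquad p_k^B=\frac{n_k^B}{n_B},\qquad H_B=\sum_{k\in B}p_k^BR_k .$$
The averaging rule $A_B$ replaces the value at $k\in B$ by the average over $\mathcal N_k\cap B$. It is reversible with respect to $p^B$.

An oracle that knows the clusters can run adapt-then-combine diffusion LMS with the averaging rule on each cluster $\mathcal C$. To first order in the step-size $\mu$, its steady-state mean-square deviation (MSD) at each node of $\mathcal C$ is [2, Ch. 11]
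$$\mathrm{MSD}^{\rm or}_{\mathcal C}=\frac\mu2\operatorname{trace}\Big\{H_{\mathcal C}^{-1}\sum_{k\in\mathcal C}(p_k^{\mathcal C})^2\sigma_{z,k}^2R_k\Big\}.\tag{2}$$
For a regular cluster with identical data profiles, this is the non-cooperative MSD divided by $|\mathcal C|$.

### B. Diffusion LMS with adaptive clustering

Algorithm 1 of [1], without gradient exchange, consists of the steps
$$g_k=(d_k-x_k^\top w_k)\,x_k,\qquad \psi_k=w_k+\mu g_k,\tag{3}$$
$$q_k=(d_k-x_k^\top\psi_k)\,x_k=(1-\mu\|x_k\|^2)\,g_k,\qquad s_k=q_k/\|q_k\|,\tag{4}$$
$$a_{\ell k}=\frac{\|\psi_k+\mu s_k-\psi_\ell\|^{-2}}{\sum_{j\in\mathcal N_k}\|\psi_k+\mu s_k-\psi_j\|^{-2}},\qquad w_k^+=\sum_{\ell\in\mathcal N_k}a_{\ell k}\psi_\ell .\tag{5}$$
In [1], a small constant is added to $\|q_k\|$ to avoid division by zero. We set it to zero, since under Assumption 1 all these quantities are almost surely well defined. The unnormalized rule, $s_k=q_k$, is considered only in Theorem 4.

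Let $f_k=(w_k^+-\psi_k)/\mu$ be the pull of the neighbors on node $k$. Then
$$v_k^+=(I-\mu x_kx_k^\top)v_k+\mu x_kz_k+\mu f_k .\tag{6}$$

**Lemma 1 (Bounded pull).** We always have $\|f_k\|\le\beta_k:=1+\sqrt{|\mathcal N_k|}$. For small $\mu$, $\sup_n\mathbb E\|v_k(n)\|^4\le C(1+\sigma^4)$.

*Proof.* Put $t_\ell=\mu/\|\psi_k+\mu s_k-\psi_\ell\|$, so that $t_k=1$. By the Cauchy–Schwarz inequality,
$$\|f_k-s_k\|\le\frac{\sum_\ell t_\ell}{\sum_\ell t_\ell^2}\le\sqrt{|\mathcal N_k|}.$$
For fixed $v$ and small $\mu$, expanding the fourth power and using Jensen's inequality gives
$$\big(\mathbb E\|(I-\mu x_kx_k^\top)v\|^p\big)^{1/p}\le(1-c\mu)\|v\|,\qquad 1\le p\le4 .\tag{7}$$
The moment bound follows by applying Minkowski's inequality to (6). ∎

## III. Performance analysis at low noise

Fix $K\ge2$ and put $\Lambda=\log(1/\mu)$. If the $\|x_k\|$ and $|\zeta_k|$ are bounded, let $b\ge1$ be a bound for them. Otherwise let $b$ be a sufficiently large constant multiple of $\sqrt\Lambda$. Throughout this section,
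$$\mu\le\sigma^2,\qquad \eta:=b^8\sigma\le\eta_0,\tag{8}$$
where $\eta_0$ is a small constant, chosen after all the others. "With high probability" means with probability at least $1-C\mu^{10}$.

Replace every sample of $x_k$ or $\zeta_k$ whose norm exceeds $b$ by an independent draw conditioned on having norm at most $b$. With high probability, this changes nothing during $\mu^{-K}$ iterations. It preserves independence and noise symmetry, at most doubles the densities, and changes second moments by a relative amount $O(\mu)$. We work with these bounded data.

We assume one of the following conditions.

- **(S1)** Every external link satisfies $\|w_k^\star-w_\ell^\star\|>\beta_k/\lambda_k+\beta_\ell/\lambda_\ell$. The initialization is arbitrary.
- **(S2)** The non-cooperative mean trajectories $\bar w_k(t)=w_k^\star+e^{-R_kt}(w_k(0)-w_k^\star)$ of two neighbors never coincide for $t\ge0$. The tasks are arbitrary.

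Condition (S2) holds for Lebesgue-almost every initialization. Indeed, given $w_\ell(0)$, the excluded values of $w_k(0)$ lie on a smooth curve, and $L\ge2$.

### A. Separation of the clusters

**Lemma 2 (Localization).** There is a constant $C_0$ such that, with high probability,
$$V(n):=\max_k\|v_k(n)\|\le C_0b^2\sigma\qquad\text{for }C\Lambda/\mu\le n\le\mu^{-K}.\tag{9}$$
Under (S1), this holds uniformly over initial errors of norm at most $\mu^{-3}$.

*Proof.* Let $\omega_k=(1-\mu b^2/2)(x_k^\top v_k)^2/\|v_k\|^2$, using any unit vector in place of $v_k/\|v_k\|$ if $v_k=0$. Since $\sqrt{1-2t}\le1-t$,
$$\|\psi_k-w_k^\star\|\le(1-\mu\omega_k)\|v_k\|+\mu b^2\sigma .\tag{10}$$
We have $\mathbb E_n\omega_k\ge\lambda_k-O(\mu b^2)$. Because $x_k$ has a density, $\mathbb P(|x_k^\top e|\le t)\to0$ as $t\to0$, uniformly over unit vectors $e$. Hence $\omega_0=\min_{k\ge1}\omega_k$ satisfies $\mathbb E_n\omega_0\ge\lambda_0$ for a constant $\lambda_0>0$.

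Fix a small $\alpha>0$. By Azuma's inequality, the bound
$$\mu\sum_{n=i}^{j-1}\omega_k(n)\ge(1-\alpha)\lambda_k\mu(j-i)-\alpha$$
fails with probability at most $e^{-c/(\mu b^4)}$. With high probability it therefore holds for all $0\le k\le N$ and $i\le j\le\mu^{-K}$. On this event, a nonnegative sequence with $X^+\le(1-\mu\omega_k)X+\mu\beta$ on $[i,j)$ satisfies
$$X(j)\le e^\alpha\Big[e^{-\lambda_k\mu(j-i)/2}X(i)+\frac{\beta}{(1-\alpha)\lambda_k}+\mu\beta\Big].\tag{11}$$

Suppose that the iterates are bounded and that the estimates at the ends of each external link are at least a constant apart. Then external weights are $O(\mu^2)$, so $w_k^+$ is within $O(\mu^2)$ of the convex hull of the $\psi_\ell$ in its cluster. By (10),
$$V^+\le(1-\mu\omega_0)V+\mu(b^2\sigma+C\mu).\tag{12}$$

Under (S1), apply (11) to $\|v_k\|$ with $\beta=\beta_k+b^2\sigma$. After $C\Lambda/\mu$ iterations, $\|v_k\|$ stays below $\beta_k/\lambda_k$ plus a margin that is as small as we wish when $\alpha$ and $\eta_0$ are small. Thus (12) holds from then on, and (11) gives (9).

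Under (S2), we may assume that an external link exists, since otherwise (S1) holds. Let $\Delta$ be the smallest distance between tasks across such a link. Choose $t_0$ such that $\|\bar w_k(t_0)-w_k^\star\|\le\Delta/10$ for all $k$. On $[0,t_0]$, the mean trajectories of neighbors stay a constant apart.

As long as all $\|w_k(n)-\bar w_k(\mu n)\|\le\mu^{1/3}$ and $\mu n\le t_0$, we therefore have $f_k=O(\mu)$. The martingale part of (6) accumulates to $O(b^2\sqrt{\mu\Lambda})$ with high probability. By Gronwall's inequality, the deviation never reaches $\mu^{1/3}$, and so $V\le\Delta/5$ at time $\lfloor t_0/\mu\rfloor$.

Inequality (12) holds as long as $V\le\Delta/3$, and (11) then keeps $V$ below $e^\alpha\Delta/5+Cb^2\sigma<\Delta/3$. Hence (12) persists, and (9) follows. ∎

We call a state *localized* if $V\le C_0b^2\sigma$. In such a state, external weights are $O(\mu^2)$ and
$$\|g_k\|\le\epsilon:=(C_0+1)b^4\sigma,\qquad s_k=g_k/\|g_k\|,\qquad \epsilon+\epsilon^2/\sigma\le C\eta .$$
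The bound (9) is far larger than the oracle error. It remains to show that the nodes of a cluster find each other and then behave as a single filter.

### B. Mean behavior of a group of nodes

Fix a cluster $\mathcal C$ with task $w^\circ$. Measure positions in units of $\mu$:
$$u_k=(w_k-w^\circ)/\mu,\qquad y_k=u_k+g_k .$$
A *group* is a connected set $B\subseteq\mathcal C$. Its mean and its *spread* are
$$\bar u=\sum_{k\in B}p_k^Bu_k,\qquad |u|_B=\Big(\sum_{k\in B}p_k^B\|u_k-\bar u\|^2\Big)^{1/2}.$$
The rule $A_B$ preserves the mean and satisfies $|A_Bu|_B\le(1-2\gamma)|u|_B$ for a constant $\gamma>0$.

Let $\Phi(y,s)$ be the output of (5) on $B$, in these units, when the links leaving $B$ are deleted. For small $|y|_B$, its weights are smooth functions of the differences $y_\ell-y_k$, and they equal $1/n_k^B$ when these differences vanish. Hence $\Phi(y,s)=A_By+\Omega(y,s)$, where $\Omega$ depends on $y$ only through its differences and $\Omega(-y,-s)=-\Omega(y,s)$. There is a constant $\theta_0>0$ such that, whenever $|y|_B,|y'|_B\le t\le2\theta_0$,
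$$\|\Omega(y,s)\|\le Ct^2,\qquad\|\Omega(y,s)-\Omega(y',s)\|\le Ct\,|y-y'|_B,\tag{13}$$
$$|\Phi(y,s)-\Phi(y',s)|_B\le(1-\gamma)|y-y'|_B .\tag{14}$$

Consider a partition of $\mathcal C$ into groups. Let $r$ be the smallest length $\|u_k-u_\ell\|$ of a link between two groups, with $r=\infty$ if there is only one group. Put $\theta=\epsilon+1/r$. For $k\in B$,
$$u_k^+=\Phi_k(y,s)+f_k^B,\qquad f_k^B=\sum_{\ell\in\mathcal N_k\setminus B}a_{\ell k}\big(y_\ell-\Phi_k(y,s)\big).\tag{15}$$
Lemma 1 applied to $B$ gives $\|\Phi_k-y_k\|\le\beta_k$, and $a_{\ell k}\le\|y_k+s_k-y_\ell\|^{-2}$. Therefore $f_k^B=O(1/r+\mu)$ in a localized state with $r\ge4$.

Let $\rho_1$ be a large constant. Suppose that the state is localized, $r>\rho_1$, and all spreads are at most $\theta_0$. Then (14) and (15) give $|u^+|_B\le(1-\gamma)|u|_B+C\theta$. Every node moves by $O(1)$ per iteration, so $\theta^+\ge(1-\gamma/2)\theta$. For a suitable constant $C_1$, it follows that
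$$|u^+|_B\le\theta_0,\qquad |u^+|_B-C_1\theta^+\le(1-\gamma)\big(|u|_B-C_1\theta\big).\tag{16}$$
Call the partition *tight* if every spread is at most $C_1\theta+\epsilon$. By (16), as long as the state is localized and $r>\rho_1$, the partition becomes tight within $C\Lambda$ iterations and then remains tight.

The term $\Omega$ may give the mean of a group a drift of order $\epsilon^2$. This would overwhelm the attraction $1/r$ between distant groups. The next lemma removes it.

**Lemma 3 (Corrected centers).** Each group has a center $h_B$, a function of $(u_k)_{k\in B}$, with the following properties. In a localized state with a tight partition and $r>\rho_1$, we have $h_B=u_k+O(\theta)$ for $k\in B$, and
$$h_B^+-h_B=\bar g+O(\theta^2+1/r+\mu),\tag{17}$$
$$\mathbb E_n\{h_B^+-h_B\}=-\mu H_Bh_B+\frac1{n_B}\sum\frac{h_{B'}-h_B}{\|h_{B'}-h_B\|^2}+O\big((\eta+1/r)(\mu\|h_B\|+1/r)+\mu\big).\tag{18}$$
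The sum has one term for each link from $B$ to another group $B'$ of $\mathcal C$.

*Proof.* Let $g_k^0=x_kz_k$ and $s_k^0=g_k^0/\|g_k^0\|$. Consider the reference chain $u\mapsto\Phi(u+g^0,s^0)$ on $\{|u|_B\le\theta_0\}$. By (14), this set is invariant, and the spread never exceeds its initial value by more than $\epsilon/\gamma$. Two copies driven by the same inputs approach each other in $|\cdot|_B$ at rate $1-\gamma$.

Let $\chi_i(u)$ be the expectation of $\bar\Omega$ at step $i\ge0$ of this chain, started from $u$. By (13), whenever $|u|_B,|u'|_B\le t\le\theta_0$,
$$\|\chi_i(u)-\chi_i(u')\|\le C(t+\epsilon)(1-\gamma)^i|u-u'|_B .$$
Changing the signs of all noises changes the sign of the trajectory started from $0$. Hence $\chi_i(0)=0$. The series $\chi=\sum_{i\ge0}\chi_i$ therefore converges, vanishes at $0$, and has Lipschitz constant $C(t+\epsilon)$ on $\{|u|_B\le t\}$.

Define $h_B=\bar u+\chi(u)$. By the Markov property and $\mathbb Eg^0=0$, this is a martingale for the reference chain. In a tight partition $\chi=O(\theta^2)$, which gives $h_B=u_k+O(\theta)$. Together with (13) and (15), it also gives (17).

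To prove (18), compare the true step with the reference step $u^0$ that uses the same state and data:
$$u^+-u^0=A_B(g-g^0)+\big[\Omega(u+g,s)-\Omega(u+g^0,s^0)\big]+f^B .$$
Put $\nu=\max_{k\in B}\|v_k\|$. Since $g_k-g_k^0=-x_kx_k^\top v_k$, we have $\mathbb E_n\|g-g^0\|\le C\nu$. Moreover, $s_k=s_k^0$ unless $|z_k|\le|x_k^\top v_k|$, which has probability at most $C\nu/\sigma$. By (13), the expected norm of the bracket is at most
$$C\theta\nu+C\theta^2\min\{1,\nu/\sigma\}\le C(\eta+1/r)\nu+C/r^2 .$$
The martingale property and the Lipschitz bound on $\chi$ now yield
$$\mathbb E_n\{h_B^+-h_B\}=-\sum_{k\in B}p_k^BR_kv_k+\sum_{k\in B}p_k^B\,\mathbb E_nf_k^B+O\big((\eta+1/r)(\nu+1/r)+\mu\big).$$
Here $v_k=\mu h_B+O(\mu)$. The normalizing sum in (5), in the present units, is $n_k^B+O(\theta)$. Hence
$$f_k^B=\frac1{n_k^B}\sum_{\ell\in(\mathcal N_k\cap\mathcal C)\setminus B}\frac{u_\ell-u_k}{\|u_\ell-u_k\|^2}+O(\theta/r+\mu).$$
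Replacing positions by centers costs $O(\theta/r^2)$. Since $p_k^B/n_k^B=1/n_B$, we obtain (18). ∎

The cancellation of $n_k^B$ in the last step is essential. It makes the forces between groups symmetric, although the weights (5) are not.

### C. Synchronization of a cluster

**Lemma 4 (Synchronization time).** Start from any localized state. With high probability, within $C\Lambda^2/\mu$ iterations either localization fails or the one-group partition $\{\mathcal C\}$ becomes tight.

*Proof.* We stop the process if localization fails. Starting from the partition into singletons, we alternate two phases.

*Far phase.* Suppose that the partition is tight and $\rho_1<r<\infty$. Let $h$ stack the centers, and define
$$F=W+\frac\mu2\sum_Bn_B\,h_B^\top H_Bh_B,\qquad W=\sum\log\|h_B-h_{B'}\|,\qquad G=\frac1r+\mu\|h\| .$$
The sum in $W$ has one term per link between different groups. The main term of (18) is $-\nabla_BF/n_B$. Since $r\le4\|h\|$, we have $G^2\ge\mu$. We claim that
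$$cG\le\|\nabla F\|\le CG .\tag{19}$$

The upper bound is immediate. Each link contributes $1$ to $h^\top\nabla W$, so $h^\top\nabla F\ge c\mu\|h\|^2$. This gives $\|\nabla F\|\ge c\mu\|h\|$, and consequently $\|\nabla W\|\le C\|\nabla F\|$. It remains to prove that $\|\nabla W\|\ge c/r$.

For this purpose, measure the links between groups by the distance between centers, and let $r'\le2r$ be the shortest length. There are fewer than $N^2$ links. Hence, for some $\rho=(2N^3)^jr'$ with $0\le j\le N^2$, no length lies in $(\rho,2N^3\rho]$. Join groups along the links of length at most $\rho$. Let $\mathcal K$ be the component containing the shortest link, and let $h_0$ be one of its centers. In
$$\sum_{B\in\mathcal K}(h_B-h_0)^\top\nabla_BW,$$
each link inside $\mathcal K$ contributes $1$, and each link leaving $\mathcal K$ contributes at least $-1/(2N^2)$. The sum is thus at least $1/2$, while $\|h_B-h_0\|\le N\rho\le Cr$. This proves (19).

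By (17), the centers move by $O(\theta)$. Along this displacement, the Hessian of $F$ is $O(r^{-2}+\mu)=O(G^2)$. Taylor's formula, (18) and (19) give
$$\mathbb E_n\{F^+-F\}\le-cG^2+C(\eta+1/\rho_1+\sqrt\mu)\,G^2\le-c\mu(1+\mu\|h\|^2),$$
provided that $\rho_1$ is large and $\eta_0$ is small.

In a localized state $\|h\|\le C/\mu$, so $0\le F\le C_2\Lambda+C\mu\|h\|^2$ for a constant $C_2$. The function
$$\varphi(F)=\min\{F,C_2\Lambda\}+\log\big(1+(F-C_2\Lambda)_+\big)$$
is concave and increasing, with $\varphi'(F)\ge c/(1+\mu\|h\|^2)$. Thus $\varphi(F)$ is nonnegative, starts below $C\Lambda$, and decreases by at least $c\mu$ per iteration in conditional mean. By optional stopping, with probability at least $1/2$ the process stops or reaches $r\le\rho_1$ within $C\Lambda/\mu$ iterations.

*Near phase.* Suppose that $r\le\rho_1$ and that all spreads are at most $\theta_0$. We construct constants $\rho_1<\rho_2<\cdots<\rho_{N^2+1}$ below. For some $j\le N^2$, no link of $\mathcal C$ has a length $\|u_k-u_\ell\|$ in $(\rho_j,\rho_{j+1}]$. Take as new groups the components of the links of length at most $\rho_j$. Each old group lies in a new one, and at least two old groups have merged. Each new group has diameter at most $N\rho_j$.

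Consider the next $T_j$ iterations. If $\rho_{j+1}$ is large compared with $T_j$, the links between new groups remain longer than $\rho_{j+1}/2$. By (15), each group then evolves as
$$u^+=A'u+O(\epsilon+1/\rho_{j+1}),\tag{20}$$
where $A'$ is the stochastic matrix of the weights in $\Phi$. If $T_j(\epsilon+1/\rho_{j+1})$ is small, the diameters stay below $N\rho_j+1$.

Fix a small $\kappa>0$. For neighbors $k\ne\ell$, the event $\|y_k+s_k-y_\ell\|<\kappa$ forces $x_k$ to lie within an angle $C(\kappa+\epsilon)$ of a line determined by the past. Since $x_k$ has a density and $L\ge2$, we can choose $\kappa$ so that, with conditional probability at least $1/2$, this happens on no link. In that case, the entries of $A'$ on the diagonal and on the links of the group are at least
$$\alpha_j=\frac{\kappa^2}{N(N\rho_j+4)^2}.$$
A product of $N$ such matrices has all entries at least $\alpha_j^N$, and contracts diameters by the factor $1-\alpha_j^N$.

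Choose $T_j$ so that $T_j$ such steps reduce $N\rho_j$ to $\theta_0/2$. Then choose $\rho_{j+1}$, and finally $\eta_0$, so that the accumulated errors in (20) change diameters by at most $\min\{1,\theta_0/2\}$. With probability at least $2^{-T_j}$, the process stops or all spreads are at most $\theta_0$ after $T_j$ iterations. By (16), within $C\Lambda$ further iterations either the partition is tight or $r\le\rho_1$ again.

*Conclusion.* Each near phase reduces the number of groups, so an attempt needs at most $N$ phases of each kind. It takes at most $C\Lambda/\mu$ iterations and succeeds with probability at least a positive constant, from any localized state. After a failure, restart from the singletons. Making $C\Lambda$ attempts proves the lemma. ∎

### D. Mean-square error behavior

**Theorem 1 (Cluster recovery and oracle MSD).** Assume model (1), Assumption 1, and either (S1) or (S2). There are constants $C$ and $\eta_0$ such that the following holds for algorithm (3)–(5) whenever $\mu\le\sigma^2$ and $\eta=b^8\sigma\le\eta_0$. Let
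$$n\ge n_0:=\big\lceil C\mu^{-1}\log^2(1/\mu)\big\rceil,$$
with also $n\le\mu^{-K}$ if only (S2) holds. Let $k$ be a node of a cluster $\mathcal C$.

1. With probability at least $1-C\mu^{10}$, the weights computed at time $n$ satisfy
$$a_{\ell k}\le C\mu^2\quad(\ell\in\mathcal N_k\setminus\mathcal C),\qquad\Big|a_{\ell k}-\frac1{|\mathcal N_k\cap\mathcal C|}\Big|\le C\eta\quad(\ell\in\mathcal N_k\cap\mathcal C).$$
2. The mean-square deviation satisfies
$$\left|\frac{\mathbb E\|w_k(n)-w_k^\star\|^2}{\mathrm{MSD}^{\rm or}_{\mathcal C}}-1\right|\le C\Big(\eta+\frac{\sqrt\mu}{\sigma}\Big).$$

*Proof.* Under (S1), restart the analysis at time $n-n_0$. By Lemma 1, the errors at that time are at most $\mu^{-3}$ with high probability.

Put $n_1=n-\lceil C\Lambda/\mu\rceil$. In both cases, Lemmas 2 and 4 and (16) show that, with high probability, the state is localized and $\{\mathcal C\}$ is tight throughout $[n_1,n]$. The spread is then $O(\epsilon)$, which proves the first statement.

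Write $h=h_{\mathcal C}$ and $H=H_{\mathcal C}$. Define the linear process
$$\hat h^+=(I-\mu H)\hat h+\sum_{\ell\in\mathcal C}p_\ell^{\mathcal C}x_\ell z_\ell,\qquad\hat h(n_1)=0 .$$
Its second moment is always $O(\sigma^2/\mu)$. Summing the covariance series gives
$$\mu^2\,\mathbb E\|\hat h(n)\|^2=(1+O(\mu))\,\mathrm{MSD}^{\rm or}_{\mathcal C}.\tag{21}$$
The difference $\delta=h-\hat h$ satisfies $\delta^+=(I-\mu H)\delta+e$. By (17) and (18) with $r=\infty$,
$$\|\mathbb E_ne\|\le C\mu(\eta\|h\|+1),\qquad\mathbb E_n\|e\|^2\le C(\mu^2\|h\|^2+\eta^2\sigma^2+\mu^2).$$
Using $\|h\|\le\|\delta\|+\|\hat h\|$ and Young's inequality, we obtain
$$\mathbb E_n\|\delta^+\|^2\le(1-c\mu)\|\delta\|^2+C\mu(\eta^2+\mu)\|\hat h\|^2+C(\eta^2\sigma^2+\mu).$$

Multiply by the indicator that localization and tightness have held since $n_1$, take expectations, and iterate. The initial value $\|\delta(n_1)\|=O(1/\mu)$ is forgotten by time $n$. On the good event, $\delta(n)$ therefore has second moment $O(1+\eta^2\sigma^2/\mu)$, and $u_k=h+O(\epsilon)$.

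The complementary event, including any effect of truncating the data, contributes $O(\mu^5)$ to $\mathbb E\|v_k-\mu\hat h\|^2$. This follows from the Cauchy–Schwarz inequality, because $v_k$ and $\mu\hat h$ have bounded fourth moments. Altogether,
$$\mathbb E\|v_k(n)-\mu\hat h(n)\|^2\le C(\mu^2+\eta^2\sigma^2\mu).$$
Since $\mathrm{MSD}^{\rm or}_{\mathcal C}$ is of order $\mu\sigma^2$, the second statement follows from (21). ∎

For bounded data, $\sigma$ may be held fixed while $\mu\to0$, and the limiting relative error is $O(\sigma)$. For Gaussian data, the ratio tends to one whenever $\mu\ll\sigma^2\ll\log^{-8}(1/\mu)$.

Although rule (5) was derived from an MSD criterion, its limit is plain averaging and ignores the noise profile. For two nodes with the same task and $R_1=R_2$, expression (2) exceeds the non-cooperative MSD of node 1 as soon as $\sigma_{z,2}^2>3\sigma_{z,1}^2$.

## IV. Comparison with non-cooperative LMS at high noise

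When the gradient noise is large compared with the unit vector $s_k$, the nodes no longer synchronize. Their attraction still has an exactly computable effect. Let $E_0$ be the number of internal links. The data are not truncated in this section.

**Theorem 2 (Gain per link).** Let Assumption 1 hold with $L\ge3$. There is a constant $\sigma_1$, independent of the tasks and the initialization, such that for every fixed $\sigma\ge\sigma_1$, as $\mu\to0$,
$$\frac1n\sum_{i<n}\sum_{k=1}^N\mathbb E\|v_k(i)\|^2_{R_k}=\frac\mu2\sum_{k=1}^N\sigma_{z,k}^2\operatorname{trace}\{R_k\}-\mu E_0+O(\mu^{5/4})+o_n(1).\tag{22}$$
Here $o_n(1)\to0$ as $n\to\infty$ for fixed $\mu$, and the constant in $O(\cdot)$ may depend on $\sigma$.

The first term on the right is the first-order excess mean-square error of non-cooperative LMS, summed over the network.

*Proof.* Put $p=5/2$ and, for a random sequence $X$, define the seminorm
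$$\|X\|_p=\limsup_{n\to\infty}\Big(\frac1n\sum_{i<n}\mathbb E\|X(i)\|^p\Big)^{1/p}.$$
Let $\delta_{k\ell}=(\psi_k-\psi_\ell)/\mu$ and $D=1+\min\|\delta_{k\ell}\|$, the minimum being over all links. Expanding (5) when $D$ is large, and using Lemma 1 otherwise, gives
$$f_k=-\sum_{\ell\in\mathcal N_k}\frac{\delta_{k\ell}}{1+\|\delta_{k\ell}\|^2}+O(D^{-2}),\qquad\|f_k\|\le C/D .\tag{23}$$

*Close encounters are rare.* In this step, the constants do not depend on the tasks or the initialization. For a link $\{k,\ell\}$, let
$$X=(\sigma_{z,k}^2R_k+\sigma_{z,\ell}^2R_\ell)^{-1/2}(w_k-w_\ell)/\mu .$$
By (6), $X^+=X+\xi+e$. Here $\xi$ is independent of the past, has zero mean and identity covariance, and its law does not depend on $\sigma$. The remainder satisfies
$$\|e\|_p\le\frac C\sigma\big(\|v\|_p+\|1/D\|_p\big).$$

Let $Q(X)=(\kappa+\|X\|^2)^{-1/2}$ with $\kappa\ge1$. Since $L\ge3$, the Laplacian of $Q^{1/2}$ is at most $-\frac14Q^{5/2}$. Its third derivatives are $O(Q^{7/2})$, and $Q(X+t\xi)\le(1+\|\xi\|)Q(X)$ for $0\le t\le1$. For a large constant $\kappa$, Taylor's formula therefore gives
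$$\mathbb E_nQ(X+\xi)^{1/2}\le Q(X)^{1/2}-\tfrac1{16}Q(X)^{5/2}.$$
Since $1/Q$ is 1-Lipschitz and $t\mapsto t^{-1/2}$ is convex and decreasing,
$$Q(X^+)^{1/2}\le Q(X+\xi)^{1/2}+\tfrac12\|e\|\,Q(X^+)^{3/2}.$$
Combine these inequalities and average over time. The bounded terms $Q^{1/2}$ telescope, and Hölder's inequality yields $\|Q(X)\|_p\le8\|e\|_p$.

For $\sigma\ge1$, Lemma 1 shows that the link attaining the minimum in $D$ satisfies $1/D\le CQ(X^+)$. Summing over links gives
$$\|1/D\|_p\le\frac C\sigma\big(\|v\|_p+\|1/D\|_p\big).$$
On the other hand, for small $\mu$ the steady-state error of non-cooperative LMS has fourth moment at most $C\mu^2\sigma^4$ [2, Ch. 3]. Subtract its recursion from (6) and use (7) and (23). This gives $\|v\|_p\le C\sigma\sqrt\mu+C\|1/D\|_p$. All these seminorms are finite by Lemma 1. For $\sigma\ge\sigma_1$, the last two inequalities imply
$$\|1/D\|_p\le C\sqrt\mu,\qquad\|v\|_p\le C\sigma\sqrt\mu .\tag{24}$$

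*Energy balance.* Constants may now depend on $\sigma$ and the tasks. Let $u_k=v_k/\mu$ and $y_k=u_k+g_k$, so that $u_k^+=y_k+f_k$ and $\|y\|_p\le C/\sqrt\mu$. The adaptation step gives
$$\mathbb E\|y_k\|^2=\mathbb E\|u_k\|^2-\frac2\mu\mathbb E\|v_k\|_{R_k}^2+\sigma_{z,k}^2\operatorname{trace}\{R_k\}+O(\mathbb E\|v_k\|^2).\tag{25}$$
By (23), the combination step gives
$$\|u^+\|^2=\|y\|^2-2\sum_{\text{links}}\frac{(y_k-y_\ell)^\top\delta_{k\ell}}{1+\|\delta_{k\ell}\|^2}+O\big((1+\|y\|)D^{-2}\big).\tag{26}$$
On an internal link, $y_k-y_\ell=\delta_{k\ell}$, so the fraction equals $1+O(D^{-2})$. On an external link, $\|\delta_{k\ell}\|\ge c/\mu$ unless $\mu\|y\|\ge c$. The fraction is therefore
$$O\big(\mu\|y\|+\mu^{1/2}\|y\|^{3/2}D^{-1}\big).$$
By (24), Hölder's inequality and $D^{-2}\le D^{-3/2}$, all these error terms have long-run averages $O(\mu^{1/4})$. Insert (25) into (26) and average over time. The terms $\mathbb E\|u\|^2$ telescope, and (22) follows. ∎

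Thus the algorithm strictly improves on non-cooperative LMS whenever an internal link exists. Its relative gain is only $2E_0/\sum_k\sigma_{z,k}^2\operatorname{trace}\{R_k\}$, which vanishes as the noise grows. Oracle performance therefore requires a restriction on the noise, as in Theorem 1.

## V. Influence of the initial conditions

The initialization $w_k(0)=0$ used in [1] violates (S2). We show that the hypothesis "(S1) or (S2)" cannot be dropped.

**Theorem 3 (Locking of the normalized rule).** Let Assumption 1 hold, let $w_k(0)=0$ for all $k$, and put $\tau=\sigma+\max_k\|w_k^\star\|$. Define $b$ and $K$ as in Section III. There is a constant $c>0$, independent of the tasks, such that the following holds if $\mu\le c$ and $b^4\tau\le c$. With probability at least $1-C\mu^{10}$, for all $n\le\mu^{-K}$, all estimates are within $\mu$ of each other and $a_{\ell k}\ge1/(2|\mathcal N_k|)$ for every $\ell\in\mathcal N_k$.

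*Proof.* Truncate the data as in Section III. Apply (10) with the origin in place of $w_k^\star$, treating $d_k$ as noise bounded by $b\tau$. Since (5) is a convex combination, (11) gives $\max_k\|w_k\|\le Cb^2\tau$ with high probability. Hence $\|g_k\|\le Cb^4\tau$.

Estimate (14) does not involve the tasks, so it applies to the set $B$ of all nodes, with $u=w/\mu$. It gives $|u^+|_B\le(1-\gamma)(|u|_B+Cb^4\tau)$. The spread starts at zero and thus remains $O(b^4\tau)$, which proves both claims. ∎

For bounded data, tasks at a fixed small distance therefore stay merged for any polynomial number of iterations, however small $\mu$ and $\sigma$ are. By Theorem 1, at low noise almost every initialization separates the same tasks.

Without normalization the rule is invariant under scaling of the tasks and the noise, and even a large signal-to-noise ratio does not prevent locking.

**Theorem 4 (Locking of the unnormalized rule).** Consider two linked nodes running (3)–(5) with $s_k=q_k$ and $w_k(0)=0$. Let the data be independent, with $x_k\sim\mathcal N(0,I_L)$ and $z_k\sim\mathcal N(0,\sigma^2)$. Scale the problem so that $\sigma,\|w_1^\star\|,\|w_2^\star\|\le1$, and let $\Delta=\|w_1^\star-w_2^\star\|>0$. There are constants $c,C$ depending only on $\Delta$ such that, if $\mu L\le c$, then for every $n\ge1$,
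$$\mathbb P\Big(\max_{i\le n}\|w_1(i)-w_2(i)\|>\Delta/2\Big)\le Cne^{-cL}.$$

*Proof.* Let $e_k=d_k-x_k^\top w_k$, fix a small $\kappa>0$, and put $\rho=\kappa L$. Call an iteration *regular* if, for $k=1,2$,
$$L/2\le\|x_k\|^2\le2L,\qquad|x_1^\top x_2|\le0.1\|x_1\|\|x_2\|,\qquad|e_k|\le\kappa\sqrt L/1000 .$$
While the iterates are bounded by an absolute constant, an iteration is irregular with conditional probability at most $Ce^{-cL}$.

We use the following drift bound twice. Suppose that $X(0)\le x_0$ and that, until a stopping time,
$$\mathbb E_n\{e^{X^+}\mathbb 1_{\rm regular}\}\le e^X+e^{x_0}.$$
By optional stopping and Markov's inequality, the probability that $X$ exceeds $x_0+t$ by time $n$, along regular iterations and no later than the stopping time, is at most $(n+1)e^{-t}$.

First let $M=\max_k\|w_k\|$. In a regular iteration $\mu\|x_k\|^2\le1$, so the LMS energy inequality [14] gives
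$$\|\psi_k\|^2\le\|w_k\|^2+\mu d_k^2-\mu(x_k^\top w_k)^2 .$$
Thus $M^2/\mu$ increases by at most $d_1^2+d_2^2-M^2\omega$, where $\omega$ is the smaller of two squared standard Gaussian variables. By the Cauchy–Schwarz inequality, $\mathbb E_n\exp\{(d_1^2+d_2^2-M^2\omega)/16\}$ is always at most $2$, and is at most $1$ when $M$ exceeds an absolute constant $M_0$. Apply the drift bound to $X=M^2/(16\mu)$. It shows that $M^2\le M_0^2+1$ up to time $n$, except with probability $Cne^{-cL}$.

Next let $\delta=(w_1-w_2)/\mu$, $r=\|\delta\|$ and $\delta'=\delta+g_1-g_2$. We stop when $r>3\rho$ or $M^2>M_0^2+1$, and choose $c$ so that $3\rho\mu\le\Delta/2$. The combination step gives
$$\delta^+=(1-a_{21}-a_{12})\,\delta',\qquad a_{21}=\frac{\|q_1\|^2}{\|q_1\|^2+\|\delta'+q_1\|^2},$$
with a symmetric formula for $a_{12}$. In a regular iteration $\|g_k\|\le\rho/700$. If $r<\rho$, it follows that $r^+\le2\rho$.

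If $\rho\le r\le3\rho$, let $\xi_k=x_k^\top\delta/r$, which is conditionally standard Gaussian. In a regular iteration,
$$\|\delta'\|\le r+\sum_k|e_k\xi_k|+\frac{0.55}r\sum_k\|g_k\|^2,\qquad(a_{21}+a_{12})\|\delta'\|\ge\frac{0.9}r\sum_k\|g_k\|^2 .$$
Since $a_{21}+a_{12}<1$ and $\|g_k\|^2\ge Le_k^2/2$, we obtain
$$r^+-r\le\sum_k\Big(|e_k\xi_k|-\frac{e_k^2}{18\kappa}\Big)\le\sum_k\Big(9\kappa\xi_k^2-\frac{e_k^2}{36\kappa}\Big).$$
Because $\|w_1-w_2\|\le\Delta/2$, at least one of the conditionally Gaussian residuals $e_k$ has variance at least $\Delta^2/16$. By the Cauchy–Schwarz inequality,
$$\mathbb E_n\{e^{r^+-r}\mathbb 1_{\rm regular}\}\le(1-36\kappa)^{-1/2}\Big(1+\frac{\Delta^2}{144\kappa}\Big)^{-1/4}\le1$$
for small $\kappa$. The drift bound with $X=r$, $x_0=2\rho$ and $t=\rho$ completes the proof. ∎

While the nodes are locked, one of them has an error of at least $\Delta/4$. Theorem 4 gives a quantitative form of the premature convergence that led the authors of [1] to normalize the gradient.

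## VI. Conclusion and perspectives

We analyzed the adaptive clustering rule of [1] with its weights inside the feedback loop. At low noise, the normalized rule finds the clusters and reaches the oracle MSD. At high noise, it gains one step-size of excess error per internal link. A common initialization can lock distinct tasks together, and at low noise a random initialization prevents this for the normalized rule.

Several cases remain open. We have not treated intermediate noise levels, a positive regularizing constant in (4), or the optional exchange of gradients in [1]. For unbounded data, Theorem 1 requires the noise to decrease like a power of $1/\log(1/\mu)$, because we do not control the breakups caused by rare large samples. Finally, our constants grow rapidly with $N$, and locating the transition between the two noise regimes would require sharper estimates.
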